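\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\convd}{\stackrel{d}{\longrightarrow}}
\newcommand{\convP}{\stackrel{\PP}{\longrightarrow}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Kernel-based Dating of a Structural Break in Distribution from Noisy Measurements of Functional Data:\\ Limiting Distributions and a Sharp Sampling Threshold}
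\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang and Li derived limiting distributions for a kernel CUSUM test and its break date estimator. They assume that the curves are fully observed and, for the estimator, that the break preserves the covariance operator of the embedded curves. We remove both assumptions. Suppose that $n$ curves of smoothness $s$ are each measured with error at $m$ random points, and that the break has size $\rho\gg n^{-1/2}$ in the maximum mean discrepancy of the Gaussian kernel. We construct an estimator that has the same limiting distribution as the one based on complete curves whenever
$m\gg m_*=\rho^{-1/(4s)}+n^{-1/2}\rho^{-1-1/(2s)}$.
For shrinking breaks, no estimator achieves this under a weaker condition. As long as $m$ grows like some power of $1/\rho$, the minimax dating error has order $\min[n,\rho^{-2}\{1+(m_*/m)^2\}]$, and for $s>1$ we obtain a limiting distribution below the threshold as well. The null distribution and local power of the test are preserved when $m\gg n^{1/(4s)}$.
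\end{abstract}

\section{Introduction}

This article concerns the date at which the distribution of a sequence of random functions changes. The limit theory for this problem treats each function as known. In practice a curve $X_i$ is seen only through measurements
\begin{equation}\label{eq:model}
Y_{i\nu}=X_i(T_{i\nu})+e_{i\nu},\qquad \nu=1,\ldots,m_i,\quad i=1,\ldots,n,
\end{equation}
whose number and precision may vary over the record. We ask how many measurements per curve the limit theory requires.

For breaks in the mean of fully observed curves, \citet{berkes} proposed a test, and \citet{aue} found the limiting distribution of a fully functional break date estimator. \citet{sang} carried this approach over to the entire distribution by means of a kernel mean embedding. They obtained the null distribution of a cumulative sum (CUSUM) statistic and the limiting distribution of its maximizer for fixed and shrinking breaks. Limit laws for nonparametric break date estimators go back to \citet{dumbgen}. Recent work on distributional breaks allows serial dependence \citep{boniece,ghoshal,zhang} or provides distribution-free confidence sets \citep{hore}. In all of these papers the break is a change in the law of an object that is observed.

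Under \eqref{eq:model}, transitions between sparse and dense sampling are known for breaks in the mean \citep{padilla,cai}. The entire distribution is harder to reach. A bounded number of measurements does not identify it, and \citet{zhu} accordingly test marginal homogeneity. \citet[Section 6.1]{wynne} apply a kernel two-sample statistic to reconstructed curves, by an argument that calls for a reconstruction error of order $o(n^{-1/2})$. With $m$ noisy measurements of a curve of smoothness $s$, the best error is $m^{-s/(2s+1)}$, so this route requires $m\gg n^{1+1/(2s)}$. We know of no limiting distribution for the date of a break in the entire distribution under \eqref{eq:model}.

We make three contributions. First, we prove the limit theorems of \citet{sang} under \eqref{eq:model}, with designs and error laws that may differ from curve to curve. The condition $m\gg n^{1/(4s)}$ suffices for all of them. For $s=2$ this is $n^{1/8}$, against $n^{5/4}$ for the reconstruction argument. We also drop their equal-covariance assumption, which for the Gaussian kernel turns out to exclude every break from a law without atoms. Second, we find the necessary and sufficient number of measurements for dating a shrinking break as if the curves were complete, and the minimax error when there are fewer. Third, we derive the limiting distribution of a rate-optimal estimator at and below this threshold.

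We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in the assumptions, and $a\ll b$ if $a/b\to0$. Limits are taken as $n\to\infty$. The symbols $\|\cdot\|_{\op}$ and $\|\cdot\|_{\HS}$ stand for the operator and Hilbert--Schmidt norms.

Section \ref{sec:setup} describes the model. Section \ref{sec:method} gives the procedure and the theorems, Section \ref{sec:impl} discusses computation, and Section \ref{sec:concl} concludes. The theorems are proved in the Supplementary Material that follows.

\section{Problem Setup}\label{sec:setup}

\subsection{Mean embedding and break size}

Let $\kappa$ be a continuous positive definite kernel on a separable Hilbert space $\cH$. Let $\Phi$ map $\cH$ into a Hilbert space $\cF$ with $\ip{\Phi(f)}{\Phi(g)}=\kappa(f,g)$. The Gaussian kernel is $\kappa(f,g)=\exp(-\gamma\|f-g\|^2)$ with $\gamma>0$. It is characteristic on every separable Hilbert space: $\E\Phi(X)$ determines the law of $X$ \citep{wynne}.

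\begin{assumption}\label{a:break}
The curves are independent, with law $P_1$ for $i\le k^*$ and law $P_2$ for $i>k^*$. Here $\tau_n=k^*/n\in[\tau_0,1-\tau_0]$ for a fixed $\tau_0\in(0,1/2)$. The laws may depend on $n$.
\end{assumption}

Let $\mu_j$ and $\Sigma_j$ be the mean and covariance operator of $\Phi(X)$ under $P_j$. Put $\delta=\mu_2-\mu_1$ and $\epsilon_i=\Phi(X_i)-\E\Phi(X_i)$. The break size is the maximum mean discrepancy $\rho=\|\delta\|$, and the null hypothesis is $P_1=P_2$. With $w_{ki}=1(i\le k)-k/n$, the statistic of \citet{sang} is
\[
S_k=\Big\|\sum_{i=1}^n w_{ki}\Phi(X_i)\Big\|^2=\sum_{i,j=1}^nw_{ki}w_{kj}\kappa(X_i,X_j),
\]
and their estimator $\tilde k_n$ is its smallest maximizer over $1\le k\le n$.

\subsection{Covariance operators}

The results of \citet{sang} under the alternative (their Theorems 3.2--3.4) assume $\Sigma_1=\Sigma_2$. This is very restrictive.

\begin{proposition}\label{prop:cov}
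For the Gaussian kernel, if $P_1$ has no atoms and $\Sigma_1=\Sigma_2$, then $P_1=P_2$.
\end{proposition}

\begin{proof}
Let $P_j^{\circ}$ be the law of $(X,X)$ for $X\sim P_j$. For all $f,g$, the covariance of $\kappa(X,f)$ and $\kappa(X,g)$ is the same under $P_1$ and $P_2$. Thus $(P_1^\circ+P_2\otimes P_2)/2$ and $(P_2^\circ+P_1\otimes P_1)/2$ have the same embedding under the Gaussian kernel on $\cH\oplus\cH$, and so they coincide. Comparing the masses of the diagonal shows that $P_2$ has no atoms. Restricting to the diagonal then gives $P_1^\circ=P_2^\circ$.
\end{proof}

We therefore impose no relation between $\Sigma_1$ and $\Sigma_2$.

\subsection{Observation schemes}

\begin{assumption}[Complete curves]\label{a:full}
The curves are observed, and the variables $\kappa(X_i,X_i)$ are uniformly integrable over $i$ and $n$.
\end{assumption}

For fixed laws this is the condition $\E\kappa(X,X)<\infty$ of \citet{sang}. To describe the second scheme, let $(\phi_j)_{j\ge1}$ be the trigonometric basis of $L^2[0,1]$, and put $f_j=\ip f{\phi_j}$ and $\|f\|_s^2=\sum_jj^{2s}f_j^2$. Fix $s>0$, $M\ge2$ and $\lambda\ge4$, and set $R=\lceil\lambda(2s+1)\rceil$ and $q=4R+4$. The value $\lambda=4$ is enough for Theorems \ref{thm:null} and \ref{thm:main}. Larger values allow sparser sampling in Theorems \ref{thm:sharp} and \ref{thm:below}.

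\begin{assumption}[Noisy measurements]\label{a:disc}
The kernel is Gaussian on $\cH=L^2[0,1]$ with fixed $\gamma$. We observe the pairs $(T_{i\nu},Y_{i\nu})$ of \eqref{eq:model}, with deterministic $m_i\ge m\ge R+1$. The collections $\{X_i,(T_{i\nu},e_{i\nu})_\nu\}$ are independent over $i$. Given $X_i$, the pairs $(T_{i\nu},e_{i\nu})$ are independent over $\nu$, and $T_{i\nu}$ has a known nonrandom density $\pi_{i\nu}\ge1/M$ on $[0,1]$. Moreover,
\[
\E(e_{i\nu}\mid X_i,T_{i\nu})=0,\quad \E(|e_{i\nu}|^q\mid X_i,T_{i\nu})\le M^q,\quad \E(\|X_i\|_\infty+\|X_i\|_s)^q\le M^q.
\]
\end{assumption}

The error laws are unknown and may depend on $i$ and on the curve. We say that the scheme is \emph{common} if the number of measurements, the design densities and the conditional error laws do not depend on $i$.

\section{Methodology and Theoretical Results}\label{sec:method}

We estimate each $\Phi(X_i)$ with a very small bias. The estimation error may be large in norm. Only the operator and Hilbert--Schmidt norms of its covariance will matter.

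Let $\omega_1,\omega_2,\ldots$ be independent $N(0,2\gamma)$ variables, and let $\cF$ be the $L^2$ space of their joint law. Put $L(f)=\sum_j\omega_jf_j$ and $\psi=\cos+\sin$. Since $\psi(x)\psi(y)=\cos(x-y)+\sin(x+y)$, the map $\Phi(f)=\psi\{L(f)\}$ represents the Gaussian kernel, as in \citet{rahimi}.

Divide the measurements of curve $i$ by their index into groups $I_{i0},\ldots,I_{iR}$, whose sizes differ by at most one. Define
\[
Z_{ilj}=\frac1{|I_{il}|}\sum_{\nu\in I_{il}}\frac{Y_{i\nu}\phi_j(T_{i\nu})}{\pi_{i\nu}(T_{i\nu})},\qquad
\bar X_i=\sum_{j\le J}Z_{i0j}\phi_j,\qquad J=\lceil m^{1/(2s+1)}\rceil .
\]
For $K\ge1$ let $\Lambda_r=\{\bj\in\mathbb N^r:j_1\cdots j_r\le K\}$. The estimated feature is
\begin{equation}\label{eq:Psi}
\Psi_i=\psi\{L(\bar X_i)\}+\sum_{r=1}^R\frac{\psi^{(r)}\{L(\bar X_i)\}}{r!}\sum_{\bj\in\Lambda_r}\prod_{l=1}^r\omega_{j_l}\big(Z_{ilj_l}-\ip{\bar X_i}{\phi_{j_l}}\big)\in\cF .
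\end{equation}
Set $\hat\kappa_{ij}=\ip{\Psi_i}{\Psi_j}$ for $i\ne j$. On the diagonal use $\hat\kappa_{ii}=\kappa(X_i,X_i)$, which equals $1$ for the Gaussian kernel. Let
\[
\hat S_k=\sum_{i,j=1}^nw_{ki}w_{kj}\hat\kappa_{ij},
\]
and let $\hat k_n$ be its smallest maximizer over $1\le k\le n$. Under Assumption \ref{a:full} we take $\Psi_i=\Phi(X_i)$, so that $\hat S_k=S_k$ and $\hat k_n=\tilde k_n$.

\begin{remark}
A Taylor expansion about a pilot estimate, with independent subsamples in each product, is the bias reduction of \citet{kolt}; see also \citet{chang}. Hyperbolic truncation of higher-order terms was used by \citet{robins} for real functionals. Diagonal terms are removed in high-dimensional break dating by \citet{wangshao}. The step specific to our problem is Lemma \ref{lem:feature}, which bounds the bias and both covariance norms of \eqref{eq:Psi} without logarithmic losses.
\end{remark}

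We begin with the test. Theorem 3.1 of \citet{sang} states that, for identically distributed curves with a fixed law and $\E\kappa(X,X)<\infty$,
\begin{equation}\label{eq:nulllim}
n^{-1}S_{\lfloor n\tau\rfloor}\longrightarrow\sum_{\nu\ge1}\theta_\nu B_\nu^2(\tau)\quad\text{weakly in }D[0,1].
\end{equation}
Here the $\theta_\nu$ are the eigenvalues of $\Sigma_1$ and the $B_\nu$ are independent Brownian bridges.

\begin{theorem}\label{thm:null}
Let Assumptions \ref{a:break} and \ref{a:disc} hold.
\begin{itemize}
\item[(i)] If $n\rho^2=O(1)$ and $n^{1/(2s)}\ll K\ll m^2$, then $\max_k|\hat S_k-S_k|=o_P(n)$. If $P_1=P_2$ and the scheme is common, $1\ll K\ll m^2$ suffices.
\item[(ii)] If $m\ll n^{1/(4s)}$, there are break sizes with $n\rho^2\to\infty$ for which the worst-case error probabilities of the two kinds of any test sum to at least $1-o(1)$.
\end{itemize}
\end{theorem}

Thus, when $m\gg n^{1/(4s)}$, the statistic $\hat S_k$ satisfies \eqref{eq:nulllim} and has the same local power as $S_k$. Part (ii) reflects the classical detection boundary for smooth signals \citep{ingster}.

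For the break date, the relevant number of measurements is
\[
m_*=\rho^{-1/(4s)}+n^{-1/2}\rho^{-1-1/(2s)} .
\]
The condition $m\gg m_*$ holds exactly when $K$ can be chosen with
\begin{equation}\label{eq:K}
\rho^{-1/s}\ll K\ll\min(m^4,\;nm^2\rho^2).
\end{equation}
Two processes describe the limits. Let $\epsilon_i^{(j)}$, for $i\ge1$ and $j=1,2$, be independent copies of $\Phi(X)-\mu_j$ with $X\sim P_j$. Let $W$ be a two-sided Brownian motion. For $l\in\mathbb Z$ and $x\in\mathbb R$ put
\begin{align*}
G(l)&=\begin{cases}(1-\tau^*)\rho^2l+\sum_{i=1}^{|l|}\ip\delta{\epsilon_i^{(1)}},&l<0,\\[2pt]
-\tau^*\rho^2l-\sum_{i=1}^{l}\ip\delta{\epsilon_i^{(2)}},&l\ge0,\end{cases}\\
U(x)&=\begin{cases}(1-\tau^*)x+\sigma_1W(x),&x<0,\\ -\tau^*x+\sigma_2W(x),&x\ge0.\end{cases}
\end{align*}
The next theorem is the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{a:break} hold with $\tau_n\to\tau^*$ and $n\rho^2\to\infty$. Suppose that either Assumption \ref{a:full} holds, or Assumption \ref{a:disc} holds with $m\gg m_*$ and \eqref{eq:K}.
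\begin{itemize}
\item[(i)] If $P_1,P_2$ are fixed and $G$ almost surely has a unique maximizer, then $\PP(\hat k_n=\tilde k_n)\to1$ and
\[
\hat k_n-k^*\convd\argmax_{l\in\mathbb Z}G(l).
\]
\item[(ii)] If $\rho\to0$, then $\rho^2(\hat k_n-\tilde k_n)\convP0$. If also $\ip{\Sigma_j\delta}\delta/\rho^2\to\sigma_j^2\ge0$ for $j=1,2$, then
\[
\rho^2(\hat k_n-k^*)\convd\argmax_{x\in\mathbb R}U(x).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For a fixed break, $m$ may diverge arbitrarily slowly. The maximizer of $G$ is unique if $\ip\delta{\Phi(X)}$ has no atoms under either law. We assume uniqueness because vanishing terms can decide a tie. The case of Assumption \ref{a:full} extends Theorems 3.3 and 3.4 of \citet{sang} to $\Sigma_1\ne\Sigma_2$, where we read their condition $n\rho^2\to0$ as a misprint for $n\rho^2\to\infty$. That case is close to \citet{dumbgen} and \citet{aue}. The main novelty is the case of Assumption \ref{a:disc}.
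\end{remark}

We next show that the threshold is sharp, and measure the loss below it. Define
\[
\Delta_n=\rho^{-2}\{1+(m_*/m)^2\}\asymp\frac1{\rho^2}+\frac{1}{m^2\rho^{2+1/(2s)}}+\frac1{nm^2\rho^{4+1/s}} .
\]
Let $\mathcal M$ be the class of models that satisfy Assumptions \ref{a:break} and \ref{a:disc} with the given $n$, $m$ and $\rho$. The symbol $\check k_n$ denotes an arbitrary estimator based on the measurements.

\begin{theorem}\label{thm:sharp}
There are positive constants $C_0,C,c,\rho_0,n_0$ with the following properties.
\begin{itemize}
\item[(i)] If $K=C_0\rho^{-1/s}\le m^\lambda$, then $\sup_{\mathcal M}\PP(|\hat k_n-k^*|\ge x\Delta_n)\le C/x$ for all $x>0$.
\item[(ii)] If $\rho\le\rho_0$ and $n\ge n_0$, then
$\inf_{\check k_n}\sup_{\mathcal M}\PP\{|\check k_n-k^*|\ge c\min(n,\Delta_n)\}\ge1/4$.
\item[(iii)] Let $\rho\to0$, $n\rho^2\to\infty$ and $m=O(m_*)$. There is $c'>0$ such that every sequence $\check k_n$ admits a sequence of models in $\mathcal M$ with
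\[
\rho^2(\tilde k_n-k^*)\convP0,\qquad \liminf_n\PP(\rho^2|\check k_n-k^*|\ge c')\ge1/4 .
\]
\end{itemize}
\end{theorem}

Consider shrinking breaks with $n\rho^2\to\infty$. Applying Theorems \ref{thm:main}(ii) and \ref{thm:sharp}(iii) along subsequences, we see that an estimator with $\rho^2(\check k_n-\tilde k_n)\convP0$ along every sequence of models exists \emph{if and only if} $m\gg m_*$.

The third term of $\Delta_n$ is the cost of learning the direction of the break, and it arises already for breaks in the mean. The second term comes from breaks that leave the mean unchanged, and it persists when $P_1$ and $P_2$ are known. Its exponent is the one found in the estimation of quadratic functionals \citep{bickel}.

By Theorem \ref{thm:sharp}(ii), uniformly consistent estimation of $\tau_n$ requires $\Delta_n=o(n)$. Our last theorem gives a limiting distribution under this condition, on either side of the threshold. Under a common scheme, let $V_j$ be the covariance operator of $\Psi_i$ in regime $j$. Put $\delta'=\E\Psi_n-\E\Psi_1$ and
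\[
v_j=\ip{V_j\delta'}{\delta'}+\frac{\tr(V_jV_1)}{k^*}+\frac{\tr(V_jV_2)}{n-k^*}.
\]

\begin{theorem}\label{thm:below}
Let Assumptions \ref{a:break} and \ref{a:disc} hold with $s>1$ and a common scheme. Suppose that $\tau_n\to\tau^*$, $\rho\to0$, $\Delta_n=o(n)$ and $K=C_0\rho^{-1/s}\le m^\lambda$. Then the ratios $v_j/(\|\delta'\|^4\Delta_n)$ are bounded. If they converge to $\sigma_j^2\ge0$ for $j=1,2$, then
\[
(\hat k_n-k^*)/\Delta_n\convd\argmax_{x\in\mathbb R}U(x).
\]
\end{theorem}

The trace terms are negligible for complete curves. A term of this kind appears in the high-dimensional mean problem of \citet{wangshao}.

\section{Sample-Level Implementations}\label{sec:impl}

\subsection{Gram matrix and tuning parameter}

Each $\hat\kappa_{ij}$ is a finite combination of integrals
\[
\E_\omega\{P(\omega)e^{\mathrm iL(f)}\}=e^{-\gamma\|f\|^2}\,\E_\omega P\{(\omega_j+2\mathrm i\gamma f_j)_j\},
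\]
where $P$ is a polynomial and $f$ is a signed sum of two pilots. It is therefore available in closed form.

For the test, $K=mn^{1/(4s)}$ meets the condition of Theorem \ref{thm:null}(i) whenever $m\gg n^{1/(4s)}$. For dating, the sharp statements use the order of $\rho$. The choice
\[
K=\min\{m^4/\log m,\ (nm^2)^{1/(2s+1)}\}
\]
is free of $\rho$ and satisfies \eqref{eq:K} whenever $m\gg m_*(\log m)^{1/4}$.

\subsection{Critical values}\label{sec:crit}

Let $\hat\theta_1\ge\cdots\ge\hat\theta_n$ be all eigenvalues, negative ones included, of the doubly centered matrix $(\hat\kappa_{ij}/n)$. Critical values for $\max_k\hat S_k/n$ are obtained by simulating $\sup_\tau\sum_\nu\hat\theta_\nu B^2_\nu(\tau)$. Under a fixed null law and either set of conditions in Theorem \ref{thm:null}(i), the conditional law of this variable converges weakly, in probability, to that of $\sup_\tau\sum_\nu\theta_\nu B_\nu^2(\tau)$. This is proved in Section S.3.

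\section{Conclusion}\label{sec:concl}

The limit theory of the kernel CUSUM needs neither complete curves nor equal covariance operators. With $m\gg m_*$ noisy measurements per curve, the break is dated as if the curves were complete. With fewer, the minimax error grows by the factor $1+(m_*/m)^2$, provided that $m$ is at least a power of $1/\rho$.

The results assume independent curves, known design densities and a known lower bound on the smoothness. Sharpness refers to the error class of Assumption \ref{a:disc}, in which the error variance may depend on the signal. We do not claim that the term $\rho^{-1/(4s)}$ is necessary for additive errors of known variance, and we have not studied finite-sample performance.

\section*{Supplementary Material}

Write $\eta_i=\Psi_i-\Phi(X_i)$, $\beta_i=\E\eta_i$ and $u_i=\Psi_i-\E\Psi_i=\epsilon_i+\eta_i-\beta_i$. Put
\[
b=\max_i\|\beta_i\|,\qquad\alpha=\max_i\|\cov(\eta_i)\|_{\op},\qquad H=\max_i\|\cov(\eta_i)\|_{\HS}.
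\]
All three vanish under Assumption \ref{a:full}. For any other random sequence $y=(y_i)$, the symbols $\alpha_y$ and $H_y$ have the analogous meaning. The covariance of a sum of $N$ terms is at most $N$ times the sum of their covariances, and both norms are monotone on positive operators. In particular, $\alpha_u\lesssim1+\alpha$ and $H_u\lesssim1+H$.

\subsection*{S.1\quad The estimated features}

\begin{lemma}\label{lem:feature}
Under Assumption \ref{a:disc}, if $1\le K\le m^\lambda$, then $\E\|\Psi_i\|^4\lesssim(1+K/m)^2$ and
\[
b\lesssim K^{-s},\qquad\alpha\lesssim K^{-2s}+\frac1m+\frac{\sqrt K}{m^2},\qquad H\lesssim K^{-2s}+\frac{\sqrt K}m .
\]
\end{lemma}

\begin{proof}
We drop the index $i$ and use three facts.
\begin{itemize}
\item[(F1)] Every monomial in $\omega$ has nonnegative mean. So if the coefficients of polynomials $P,P'$ are bounded in absolute value by those of $P_+,P'_+$, then $|\E_\omega PP'|\le\E_\omega P_+P_+'$.
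\item[(F2)] On Gaussian polynomials of bounded degree, the $L^4$ and $L^2$ norms are equivalent, uniformly in the number of variables \citep[Chapter 5]{janson}.
\item[(F3)] Martingale differences $d_\nu$ in a Hilbert space satisfy $\|\sum_\nu d_\nu\|_{L^p}^2\le C_p\sum_\nu\|d_\nu\|_{L^p}^2$ for $p\ge2$, by the Burkholder and Minkowski inequalities.
\end{itemize}
Let $h=X-\bar X$. For a multi-index $\bj$ write $\omega_\bj=\prod_l\omega_{j_l}$ and $h_\bj=\prod_lh_{j_l}$. Given $X$, the vector $\xi_l=(Z_{lj}-\ip X{\phi_j})_j$ is an average of at least $m/(2R+2)$ independent centered vectors. The coordinates of the $\nu$th of these vectors are bounded by $C(|Y_\nu|+\|X\|_\infty)$.

\emph{Step 1: bias.} By (F3), the first $J$ coordinates of $\xi_0$ have Euclidean norm of order $(J/m)^{1/2}$ in $L^q$. The remaining part of $h$ has norm at most $J^{-s}\|X\|_s$. Since $J^{2s+1}\asymp m$,
\begin{equation}\label{eq:pilot}
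(\E\|h\|^q)^{1/q}\lesssim m^{-s/(2s+1)},\qquad\E\|h\|_s^q\lesssim1 .
\end{equation}
Let $\E_0$ and $\cov_0$ be conditional on $X$ and $\bar X$. The groups are conditionally independent, so $\E_0\Psi$ is \eqref{eq:Psi} with the inner sum replaced by $\sum_{\Lambda_r}\omega_\bj h_\bj$. Outside $\Lambda_r$ we have $|h_\bj|\le K^{-s}\prod_lj_l^s|h_{j_l}|$. Applying (F1) to finitely many coordinates and passing to the limit gives
\[
\Big\|L(h)^r-\sum_{\bj\in\Lambda_r}\omega_\bj h_\bj\Big\|_\cF\le K^{-s}\Big\|\Big(\sum_jj^s|h_j|\omega_j\Big)^r\Big\|_\cF\lesssim K^{-s}\|h\|_s^r .
\]
All derivatives of $\psi$ are bounded by $\sqrt2$, so Taylor's formula yields
\[
\|\E_0\eta\|\lesssim\|h\|^{R+1}+K^{-s}(1+\|h\|_s)^R .
\]
Now $m^{-(R+1)s/(2s+1)}\le m^{-\lambda s}\le K^{-s}$. By \eqref{eq:pilot}, $\E\|\E_0\eta\|^4\lesssim K^{-4s}$. This bounds $b$, and shows that $\cov(\E_0\eta)$ has trace $O(K^{-2s})$. Since $\cov(\eta)=\cov(\E_0\eta)+\E\cov_0(\Psi)$, it remains to study $\Psi-\E_0\Psi$.

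\emph{Step 2: a moment matrix.} Let $\Omega_p=(\E_\omega\omega_\bj\omega_{\bj'})_{\bj,\bj'\in\Lambda_p}$ for $1\le p\le R$. Let $|\Omega_p|$ be the sum of its entries, and put $\ell=1+\log K$. By Wick's formula, each entry is $(2\gamma)^p$ times the number of pairings of the $2p$ positions that join only equal indices.

Fix a pairing with $t$ pairs inside $\bj$. It has $t$ pairs inside $\bj'$ and $p-2t$ crossing pairs. Fix the crossing indices, and call their product $z$. The $t$ free indices of $\bj'$ then have product at most $(K/z)^{1/2}$, which leaves at most $(K/z)^{1/2}\ell^t$ choices. There is one choice if $t=0$, and there are at most $\sqrt K$ if $t=1$. This bounds the row sums, and hence the operator norm of the symmetric matrix $\Omega_p$. The same count applies to $\bj$. Summing $(K/z)\ell^{2t}$ over the crossing indices gives at most $K\ell^p$. Therefore
\begin{gather*}
\|\Omega_1\|_{\op}\lesssim1,\qquad\|\Omega_2\|_{\op}\lesssim\sqrt K,\qquad\|\Omega_p\|_{\op}\lesssim\sqrt K\ell^p,\\
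|\Omega_1|\lesssim K,\qquad|\Omega_p|\lesssim K\ell^p .
\end{gather*}
The entries are nonnegative and bounded, and $\ell\lesssim\log m$. So for $1\le p\le R$,
\begin{equation}\label{eq:Omega}
\frac{\|\Omega_p\|_{\op}}{m^p}\lesssim\frac1m+\frac{\sqrt K}{m^2},\qquad
\frac{\|\Omega_p\|_{\HS}}{m^p}\lesssim\frac{|\Omega_p|^{1/2}}{m^p}\lesssim\frac{\sqrt K}m,\qquad\frac{|\Omega_p|}{m^p}\lesssim\frac Km .
\end{equation}

\emph{Step 3: covariance.} In \eqref{eq:Psi} write $Z_{lj}-\ip{\bar X}{\phi_j}=h_j+\xi_{lj}$ and expand. Then $\Psi-\E_0\Psi$ is a sum of boundedly many terms $T(\xi_{l_1}\otimes\cdots\otimes\xi_{l_p})$, each multiplied by an $(X,\bar X)$-measurable function of $\omega$ that is bounded by $\sqrt2$. Here $1\le p\le r\le R$, the groups $l_1,\ldots,l_p$ are distinct, and $T:\mathbb R^{\Lambda_p}\to\cF$ is given by
\[
Ta=\sum_{(\bj,\bj')\in\Lambda_r}a_\bj\,\omega_\bj\,\omega_{\bj'}h_{\bj'},\qquad\bj\in\mathbb N^p,\ \bj'\in\mathbb N^{r-p}.
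\]
Let $P_+=(\sum_{j\le K}|h_j|\omega_j)^{r-p}$. The coefficients of $Ta$ are dominated by those of $P_+\sum_{\Lambda_p}|a_\bj|\omega_\bj$. By (F1), H\"older's inequality and (F2),
\begin{equation}\label{eq:T}
\|Ta\|^2\lesssim\|h\|^{2(r-p)}\,|a|^{\mathsf T}\Omega_p|a|,
\end{equation}
where $|a|$ is taken coordinatewise. Hence $\|TT^*\|_{\op}\lesssim\|h\|^{2(r-p)}\|\Omega_p\|_{\op}$. With $\omega'$ an independent copy of $\omega$, the same tools give
\begin{align*}
\|TT^*\|_{\HS}^2=\|T^*T\|_{\HS}^2&\le\sum_{\bj,\bj'\in\Lambda_p}(\E_\omega P_+^2\omega_\bj\omega_{\bj'})^2
=\E\Big\{P_+(\omega)^2P_+(\omega')^2\Big(\sum_{\bj\in\Lambda_p}\omega_\bj\omega'_\bj\Big)^2\Big\}\\
&\lesssim\|h\|^{4(r-p)}\,\E\Big(\sum_{\bj\in\Lambda_p}\omega_\bj\omega'_\bj\Big)^2=\|h\|^{4(r-p)}\|\Omega_p\|_{\HS}^2 .
\end{align*}
For any $f\in\cH$,
\[
\E\{Y_\nu^2f(T_\nu)^2/\pi_\nu(T_\nu)^2\mid X\}\le M(\|X\|_\infty^2+M^2)\|f\|^2 .
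\]
So the first $\lfloor K\rfloor$ coordinates of $\xi_l$, $l\ge1$, have conditional covariance at most $C(1+\|X\|_\infty)^2m^{-1}I$. By independence, the tensor product restricted to $\Lambda_p$ has conditional covariance at most $C(1+\|X\|_\infty)^{2p}m^{-p}I$. Consequently, in either of the two norms,
\[
\|\cov_0(\Psi)\|\lesssim(1+\|X\|_\infty+\|h\|)^{2R}\sum_{p=1}^Rm^{-p}\|\Omega_p\| .
\]
Taking expectations and using \eqref{eq:Omega} bounds $\alpha$ and $H$.

\emph{Step 4: fourth moment.} By \eqref{eq:T}, $\|Ta\|\lesssim\|h\|^{r-p}|\Omega_p|^{1/2}\max_\bj|a_\bj|$. Apply (F3) once in each of the $p$ groups, and then this bound to a tensor product of single summands. This gives
\[
\{\E_0\|T(\xi_{l_1}\otimes\cdots\otimes\xi_{l_p})\|^4\}^{1/4}\lesssim(1+\|X\|_\infty+\|h\|)^R(|\Omega_p|/m^p)^{1/2}.
\]
The bound on $\E\|\Psi\|^4$ follows from \eqref{eq:Omega}, Step 1 and $\|\Phi(X)\|=1$.
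\end{proof}

\subsection*{S.2\quad Expansion of the CUSUM statistic}

For sequences in $\cF$ define
\[
\sC_k(y)=\sum_iw_{ki}y_i,\qquad Q_k(y,z)=\sum_{i\ne j}w_{ki}w_{kj}\ip{y_i}{z_j}.
\]
Both vanish at $k=0$. Given $k_0\in\{0,\ldots,n\}$ and $1\le d\le n$, let $[\,\cdot\,]_d$ denote the $L^2$ norm of the maximum absolute value over $0\le k\le n$ with $|k-k_0|\le d$.

\begin{lemma}\label{lem:max}
Let the pairs $(y_i,z_i)$ be independent, centered and square integrable. Let $f,x_1,\ldots,x_n\in\cF$ be deterministic. Then
\begin{itemize}
\item[(a)] $[\ip f{\sC_k(y)-\sC_{k_0}(y)}]_d\lesssim\|f\|(d\alpha_y)^{1/2}$;
\item[(b)] $[\ip{\sC_k(x)-\sC_{k_0}(x)}{\sC_k(y)}]_d\lesssim d(n\alpha_y)^{1/2}\max_i\|x_i\|$;
\item[(c)] $[Q_k(y,z)-Q_{k_0}(y,z)]_d\lesssim(dnH_yH_z)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Doob's inequality and $(d/n)\sqrt n\le\sqrt d$. The quantity in (b) is at most
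\[
\sum_i\{1(|i-k_0|\le d)+d/n\}\max_{0\le k\le n}|\ip{x_i}{\sC_k(y)}|,
\]
and (a), with $k_0=0$ and $d=n$, bounds each maximum. For (c), let $F_k$ and $F_k'$ be the sums of $\ip{y_i}{z_j}$ over distinct $i,j\le k$ and over distinct $i,j>k$. Comparing coefficients gives
\begin{equation}\label{eq:Q}
Q_k(y,z)=(1-k/n)F_k+(k/n)F_k'-(k/n)(1-k/n)F_n .
\end{equation}
Terms belonging to different unordered pairs are orthogonal, and $\E\ip{y_i}{z_j}^2=\tr\{\cov(y_i)\cov(z_j)\}\le H_yH_z$. So $F_k$ is a martingale and $F'_k$ a reverse martingale, with increments of variance at most $4nH_yH_z$. By Doob's inequality, their oscillations over the window are $O\{(dnH_yH_z)^{1/2}\}$ in $L^2$. The change of the coefficients in \eqref{eq:Q} contributes $O\{d(H_yH_z)^{1/2}\}$.
\end{proof}

From now on $k_0=k^*$ unless stated otherwise. Let $g_k=\min(k,k^*)\{n-\max(k,k^*)\}/n$ and $g=g_{k^*}\asymp n$. Then $g-g_k$ equals $(1-\tau_n)(k^*-k)$ for $k<k^*$ and $\tau_n(k-k^*)$ for $k\ge k^*$. The weights $w_{ki}$ sum to zero, so
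\[
A_k:=\sC_k(\E\Psi)=\sC_k(\E\Psi-\mu_1)=-g_k\delta+\sC_k(\beta).
\]
Expanding the definition of $\hat S_k$ gives
\begin{equation}\label{eq:dec}
\hat S_k=\|A_k\|^2+2\ip{A_k}{\sC_k(u)}+Q_k(u,u)+\Theta_k+\Theta'_k,
\end{equation}
where
\[
\Theta_k=\sum_iw_{ki}^2\{\kappa(X_i,X_i)-\|\E\Psi_i\|^2\},\qquad\Theta_k'=-2\sum_iw_{ki}^2\ip{\E\Psi_i}{u_i}.
\]
Suppose that $b\le\rho$. Since $\|\sC_k(\beta)\|\le nb$ and $\|\sC_k(\beta)-\sC_{k^*}(\beta)\|\le2b|k-k^*|$,
\begin{equation}\label{eq:drift}
\|A_{k^*}\|^2-\|A_k\|^2=(g^2-g_k^2)\rho^2+O(nb\rho|k-k^*|).
\end{equation}
Let $\kappa^*$ be one plus the largest average of $\kappa(X_i,X_i)$ over intervals that end at $k^*$ or start at $k^*+1$. Averages of independent identically distributed variables form a reverse martingale, so $\PP(\kappa^*>x)\lesssim1/x$. The identity $\sum_iw_{ki}^2z_i=(1-2k/n)\sum_{i\le k}z_i+(k/n)^2\sum_iz_i$ and Doob's inequality give
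\begin{equation}\label{eq:diag}
|\Theta_k-\Theta_{k^*}|\lesssim\kappa^*|k-k^*|,\qquad[\Theta'_k-\Theta'_{k^*}]_d\lesssim(d\alpha_u)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:rate}
There is a constant $c_0\in(0,1/4]$ such that, if $b\le c_0\rho$ and $n\rho^2\ge1$, then
\[
\PP(|\hat k_n-k^*|\ge x)\lesssim\frac{d_0}x\quad\text{for all }x>0,\qquad d_0=\frac{1+\alpha}{\rho^2}+\frac{1+H^2}{n\rho^4}.
\]
\end{lemma}

\begin{proof}
For small $c_0$, the right side of \eqref{eq:drift} is at least $2c_1n\rho^2|k-k^*|$ for some $c_1>0$. By \eqref{eq:diag}, outside an event of probability $O\{1/(n\rho^2)\}=O(d_0/n)$ we have $|\Theta_k-\Theta_{k^*}|\le c_1n\rho^2|k-k^*|$ for all $k$. Let $\Xi_k=2\ip{A_k}{\sC_k(u)}+Q_k(u,u)+\Theta_k'$. Split the increment of $\ip{A_k}{\sC_k(u)}$ as
\begin{equation}\label{eq:split}
\ip{A_k-A_{k^*}}{\sC_k(u)}+\ip{A_{k^*}}{\sC_k(u)-\sC_{k^*}(u)} .
\end{equation}
Lemma \ref{lem:max}, \eqref{eq:diag} and $n\rho\ge1$ give
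\[
[\Xi_k-\Xi_{k^*}]_d^2\lesssim d(n^2\rho^2\alpha_u+nH_u^2)\lesssim dn^2\rho^4d_0 .
\]
Outside the exceptional event, $d\le|\hat k_n-k^*|<2d$ forces $\max_{|k-k^*|\le2d}|\Xi_k-\Xi_{k^*}|\ge c_1n\rho^2d$. By Chebyshev's inequality this has probability $O(d_0/d)$. For $x\le n$, sum over $d=2^j\lceil x\rceil$, $j\ge0$. For $x>n$ the probability is zero.
\end{proof}

The same estimates give a local expansion. In \eqref{eq:drift} use $g^2-g_k^2=2g(g-g_k)+O(d^2)$. In \eqref{eq:split}, bound the first term by Lemma \ref{lem:max}(b), and the contribution of $\sC_{k^*}(\beta)$ to the second by Lemma \ref{lem:max}(a). Use also $\ip\delta{\sum_iu_i}=O_P\{\rho(n\alpha_u)^{1/2}\}$ and \eqref{eq:diag}. For $b\le\rho$ we obtain, uniformly in $|k-k^*|\le d$,
\begin{equation}\label{eq:local}
\begin{split}
\frac{\hat S_k-\hat S_{k^*}}{2g}={}&-\rho^2(g-g_k)-\Big\langle\delta,\sum_{i\le k}u_i-\sum_{i\le k^*}u_i\Big\rangle\\
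&+\frac{Q_k(u,u)-Q_{k^*}(u,u)}{2g}+O_P(\varepsilon_d),
\end{split}
\end{equation}
where
\[
\varepsilon_d=\frac{\rho^2d^2+d+(d\alpha_u)^{1/2}}n+\rho d\Big(\frac{\alpha_u}n\Big)^{1/2}+b\rho d+b(d\alpha_u)^{1/2}.
\]

\subsection*{S.3\quad Proofs of the limit theorems and the upper bound}

\begin{proof}[Proof of Theorem \ref{thm:null}(i)]
In both cases Lemma \ref{lem:feature} gives $b,\alpha,H\to0$. Subtract from \eqref{eq:dec} the same decomposition of $S_k$. Then $\hat S_k-S_k$ equals
\[
(\|A_k\|^2-g_k^2\rho^2)+2\ip{\sC_k(\beta)}{\sC_k(u)}-2g_k\ip\delta{\sC_k(u-\epsilon)}+Q_k(u+\epsilon,u-\epsilon)+\sum_iw_{ki}^2\zeta_i,
\]
where $\zeta_i$ is the difference of the diagonal terms and $\E|\zeta_i|\lesssim b+\sqrt\alpha$. Apply Lemma \ref{lem:max} with $k_0=0$ and $d=n$. Uniformly in $k$, the five terms have the stochastic orders
\[
n^2b(\rho+b),\qquad n^{3/2}b,\qquad n^{3/2}\rho\sqrt\alpha,\qquad n\sqrt H,\qquad n(b+\sqrt\alpha).
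\]
In the first case $\sqrt n\,b\to0$ and $\sqrt n\rho=O(1)$, so each is $o(n)$. In the second case $\delta=0$ and the $\beta_i$ are equal, so the first three terms vanish.
\end{proof}

\begin{proof}[Proof of the claim in Section \ref{sec:crit}]
For $i\ne j$,
\[
\hat\kappa_{ij}-\kappa(X_i,X_j)=\ip{\eta_i}{\Phi(X_j)}+\ip{\Phi(X_i)}{\eta_j}+\ip{\eta_i}{\eta_j}.
\]
Its second moment tends to zero uniformly, because $\|\E(\eta_i\otimes\eta_i)\|_{\HS}\le H+b^2\to0$. So the estimated and true Gram matrices differ by $o_P(n)$ in Frobenius norm. Their diagonals agree, so after double centering their traces also differ by $o_P(n)$. The nonzero eigenvalues of the centered true Gram matrix, divided by $n$, are those of the empirical covariance operator. This operator converges to $\Sigma_1$ in Hilbert--Schmidt norm, and its trace converges to $\tr\Sigma_1$.

Put $c_\nu=\hat\theta_\nu-\theta_\nu$, with $\hat\theta_\nu=0$ for $\nu>n$. Then $\sum c_\nu\convP0$, and the Hoffman--Wielandt inequality gives $\sum c_\nu^2\convP0$. For $B(\tau)=W(\tau)-\tau W(1)$ we have
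\[
B^2(\tau)=(1-\tau)W(\tau)^2+\tau\{W(1)-W(\tau)\}^2-\tau(1-\tau)W(1)^2 .
\]
By Doob's inequality, conditionally on the data, $\E\sup_\tau|\sum c_\nu\{B_\nu^2(\tau)-\tau(1-\tau)\}|^2\lesssim\sum c_\nu^2$. Hence $\sup_\tau|\sum c_\nu B_\nu^2(\tau)|\convP0$.
\end{proof}

We use the argmax theorem in the following form \citep[Theorem 3.2.2]{vdv}. Suppose that processes converge weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in distribution to that maximizer. The process $U$ has a unique maximizer for all $\sigma_1,\sigma_2\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under either scheme we have $b=o(\rho)$, $\alpha\to0$ and $H^2=o(n\rho^2)$. Under Assumption \ref{a:disc} this follows from Lemma \ref{lem:feature} and \eqref{eq:K}. By Lemma \ref{lem:rate}, $\rho^2(\hat k_n-k^*)$ is tight.

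Fix $x>0$ and take $d=\lceil x/\rho^2\rceil$ in \eqref{eq:local}. Then $\varepsilon_d=O\{(n\rho^2)^{-1/2}+b/\rho\}\to0$. By Lemma \ref{lem:max}(c), the term with $Q$ is $O_P\{(1+H)(d/n)^{1/2}\}=o_P(1)$. Replacing $u_i$ by $\epsilon_i$ costs $O_P\{\rho(d\alpha)^{1/2}\}=o_P(1)$. Thus, uniformly in $|l|\le d$,
\[
\frac{\hat S_{k^*+l}-\hat S_{k^*}}{2g}=G_n(l)+o_P(1),
\]
where
\[
G_n(l)=-\rho^2(g-g_{k^*+l})-\Big\langle\delta,\sum_{i\le k^*+l}\epsilon_i-\sum_{i\le k^*}\epsilon_i\Big\rangle .
\]
Taking $\Psi_i=\Phi(X_i)$ shows that these statements also hold for $S_k$ and $\tilde k_n$, with the same $G_n$.

In case (i), $G_n$ converges in distribution to $G$ on finite sets. In case (ii), pass to a subsequence along which the bounded ratios $\ip{\Sigma_j\delta}\delta/\rho^2$ converge. The variables $\ip{\delta/\rho}{\epsilon_i}^2\le\|\epsilon_i\|^2$ are uniformly integrable. So Donsker's theorem for triangular arrays shows that $G_n(\lfloor\cdot/\rho^2\rfloor)$ converges weakly to $U$, uniformly on compact sets.

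The pair $(\hat k_n,\tilde k_n)$ maximizes $\hat S_k+S_{k'}$. The localized version of this criterion converges to $G(l)+G(l')$ in case (i) and to $U(x)+U(x')$ in case (ii). Each limit has a unique maximizer, which lies on the diagonal. The argmax theorem gives all the assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Choose $C_0$ so large that $K\ge1$ and, by Lemma \ref{lem:feature}, $b\le c_0\rho$. If $n\rho^2\ge1$, the same lemma gives
\begin{equation}\label{eq:sizes}
1+\alpha\lesssim1+\sqrt K/m^2\lesssim\rho^2\Delta_n,\qquad1+H^2\lesssim1+K/m^2\lesssim n\rho^4\Delta_n .
\end{equation}
So $d_0\lesssim\Delta_n$, and Lemma \ref{lem:rate} applies. If $n\rho^2<1$, then $\Delta_n>n$ and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Write $\Delta=\Delta_n$, $\rho'=\|\delta'\|$ and $\vartheta=1+K/m$. We have $\rho'\asymp\rho$, $\rho^2\Delta\ge1$ and $n\rho^2\to\infty$. Since $s>1$, we also have $\vartheta\rho\lesssim K\rho\to0$. By \eqref{eq:sizes}, $\alpha_u\lesssim\rho^2\Delta$ and $H_u^2\lesssim n\rho^4\Delta$, so $v_j\lesssim\rho^4\Delta$. Tightness follows from Theorem \ref{thm:sharp}(i).

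Fix $x>0$. Let $d=\lceil x\Delta\rceil$ and $I=\{k^*-d+1,\ldots,k^*+d\}$. Under a common scheme $A_k=-g_k\delta'$ exactly. So \eqref{eq:local} holds with $(\delta,\rho,b)$ replaced by $(\delta',\rho',0)$, and then $\varepsilon_d=o(\rho^2\Delta)$.

By \eqref{eq:Q}, uniformly in the window,
\[
Q_k(u,u)-Q_{k^*}(u,u)=(1-\tau_n)(F_k-F_{k^*})+\tau_n(F'_k-F'_{k^*})+O_P(dH_u).
\]
The increments of $F$ and $F'$ at $i$ are $2\ip{u_i}{\sum_{j<i}u_j}$ and $-2\ip{u_i}{\sum_{j>i}u_j}$. Deleting the indices $j\in I$ from these inner sums removes a martingale and a reverse martingale, both of size $O_P(dH_u)$. Moreover $dH_u/n=O\{\rho^2\Delta(\Delta/n)^{1/2}\}$. Hence
\[
\frac{\hat S_k-\hat S_{k^*}}{2g\rho'^2\Delta}=-\frac{g-g_k}\Delta-\frac1{\rho'^2\Delta}\Big\langle D,\sum_{i\le k}u_i-\sum_{i\le k^*}u_i\Big\rangle+o_P(1),
\]
where $D=\delta'-g^{-1}\sum_{j\notin I}w_{k^*j}u_j$. Given $D$, the variables $\ip D{u_i}$, $i\in I$, are independent and centered, with variance $\ip{V_jD}D$ in regime $j$. It remains to verify the conditions of Donsker's theorem for them.

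The weights $w_{k^*j}/g$ equal $1/k^*$ or $-1/(n-k^*)$, and $d=o(n)$. So $\E\ip{V_jD}D=v_j+o(\rho^4\Delta)$. Split $\ip{V_jD}D$ into its constant, linear, off-diagonal and diagonal parts in the $u_i$. Using $\E\|u_i\|^4\lesssim\vartheta^2$, we get
\[
\frac{\mathrm{var}\ip{V_jD}D}{(\rho^4\Delta)^2}\lesssim\frac1{(\rho^4\Delta)^2}\Big(\frac{\alpha_u^3\rho^2}n+\frac{\alpha_u^2H_u^2}{n^2}+\frac{\alpha_u^2\vartheta^2}{n^3}\Big)\lesssim\frac\Delta n+\frac{(\vartheta\rho)^2}{(n\rho^2)^3}\to0 .
\]
Therefore $\ip{V_jD}D/(\rho'^4\Delta)\convP\sigma_j^2$.

Next, $\|D\|^2=O_P(\rho^2+\vartheta/n)$, and \eqref{eq:sizes} gives $\vartheta^2\lesssim K(1+K/m^2)\lesssim Kn\rho^4\Delta$. So the conditional fourth moments of the normalized steps sum to
\[
O\Big(\frac{\|D\|^4\vartheta^2}{\rho^8\Delta^3}\Big)=O_P\Big(\frac{\vartheta^2}{\rho^4\Delta^3}+\frac{\vartheta^4}{(n\rho^4\Delta)^2\Delta}\Big)=O_P(K^2\rho^2)=o_P(1).
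\]
This is Lyapunov's condition. Conditionally on $D$, the random walk with its drift, on the time scale $\Delta$, converges weakly in probability to $U$ on $[-x,x]$. It therefore converges unconditionally, and the argmax theorem completes the proof.
\end{proof}

\subsection*{S.4\quad Proofs of the lower bounds}

All models below have $m_i=m$, uniform design points and $\|X_i\|_\infty+\|X_i\|_s\le1$. The measurements are binary: given $X=f$ and $T=t$, let $Y=\pm1$ with probabilities $\{1\pm f(t)\}/2$. The errors are conditionally centered and bounded by $2$, so Assumption \ref{a:disc} holds. If $\mathsf P_f$ is the law of $(T,Y)$, then
\[
\KL(\mathsf P_f\|\mathsf P_0)\le\chi^2(\mathsf P_f\|\mathsf P_0)=\|f\|^2 .
\]

Fix a smooth function $\varpi$ with compact support in $(0,1)$ and $\int\varpi^2=1$. For $z\in\{-1,1\}^N$ and $a>0$ put
\[
f_z(t)=a\sum_{j=1}^Nz_j\varpi(Nt-j+1).
\]
Then $\|f_z\|=a$ and $\|f_z\|_\infty\lesssim a$. For $S=\lceil s\rceil$ we have $\|f_z\|_S\lesssim\|f_z\|+\|f_z^{(S)}\|\lesssim aN^S$. H\"older's inequality then gives $\|f_z\|_s\le\|f_z\|^{1-s/S}\|f_z\|_S^{s/S}\lesssim aN^s$. So the functions $f_z$ are admissible when $aN^s$ is at most a small constant.

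\begin{lemma}\label{lem:KL}
Let $z$ be uniform on $\{-1,1\}^N$. Let $\mathsf Q_j$ be the law of $\nu$ measurements, independent given $z$, of which the first $j$ have law $\mathsf P_{f_z}$ and the others law $\mathsf P_0$. Then $\KL(\mathsf Q_\nu\|\mathsf Q_j)\le2(\nu-j)\nu a^4/N$.
\end{lemma}

\begin{proof}
Under $\mathsf Q_\nu$, let $\mathcal O$ consist of the first $t<\nu$ measurements. The next measurement has conditional law $\mathsf P_{\bar f}$ with $\bar f=\E(f_z\mid\mathcal O)$. Let $\mathcal I$ denote mutual information. Pinsker's inequality and the independence of the coordinates of $z$ give
\[
\E\|\bar f\|^2=\frac{a^2}N\sum_l\E\{\E(z_l\mid\mathcal O)^2\}\le\frac{2a^2}N\sum_l\mathcal I(z_l;\mathcal O)\le\frac{2a^2}N\mathcal I(z;\mathcal O).
\]
Also $\mathcal I(z;\mathcal O)\le\E\KL(\mathsf P_{f_z}^{\otimes t}\|\mathsf P_0^{\otimes t})\le\nu a^2$. The chain rule, summed over $j\le t<\nu$, proves the lemma.
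\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii), (iii) and Theorem \ref{thm:null}(ii)]
We compare the break dates $k_1=\lceil\tau_0n\rceil$ and $k_1+d$, where $1\le d\le(1/2-\tau_0)n$. Both are admissible for large $n$. Let $\mathcal K$ be the Kullback--Leibler divergence of the law of the data under the first date from that under the second. For small $\rho$ we use three constructions, each with break size exactly $\rho$. Below, $c_2$ is a small constant.

(A) Let $f\equiv1/2$. Both laws live on $\{0,f\}$, with $P_1\{f\}=1/2$ and $P_2\{f\}=1/2+\rho/\|\Phi(f)-\Phi(0)\|$. By data processing, $\mathcal K\lesssim d\rho^2$.

(B) Let $N=\lfloor c_2\rho^{-1/(2s)}\rfloor$. Let $P_1$ be the point mass at $0$, and let $P_2$ be the law of $f_z$ for uniform $z$. The norm $\|\delta\|$ is continuous in $a$ and vanishes at $a=0$. It is at least $|\ip\delta{\Phi(0)}|=1-e^{-\gamma a^2}$. So it equals $\rho$ for some $a\lesssim\sqrt\rho$. Each curve has its own independent $z$. Applying Lemma \ref{lem:KL} with $\nu=m$ and $j=0$ to each of the $d$ curves between the two dates gives $\mathcal K\lesssim dm^2\rho^{2+1/(2s)}$.

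(C) Let $N=\lfloor c_2\rho^{-1/s}\rfloor$. Let $P_1$ and $P_2$ be the point masses at $0$ and $f_z$, where $2-2e^{-\gamma a^2}=\rho^2$, so that $a\lesssim\rho$. Average these models over uniform $z$, and let $\mathcal K$ refer to the two mixtures. List the measurements of the curves after $k_1$ in reverse order. Lemma \ref{lem:KL} with $\nu=(n-k_1)m$ and $\nu-j=dm$ gives $\mathcal K\lesssim dnm^2\rho^{4+1/s}$.

If $\mathcal K\le1/2$, the total variation distance is at most $1/2$ by Pinsker's inequality. Any estimator then errs by at least $d/2$, with probability at least $1/4$, under one of the two dates. In (C) this holds for at least one value of $z$.

For Theorem \ref{thm:sharp}(ii), use the construction that corresponds to the largest of the three terms of $\Delta_n$. Take $d=\lfloor c_3\min(n,\Delta_n)\rfloor$ with $c_3$ small. Then $\mathcal K\le1/2$, and $d\ge1$ if $n_0$ is large and $\rho_0$ is small.

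For Theorem \ref{thm:sharp}(iii), the condition $m=O(m_*)$ means that the second or third term of $\Delta_n$ is at least a constant multiple of $\rho^{-2}$. So (B) or (C) gives $\mathcal K\le1/2$ with $d=\lfloor c_4\rho^{-2}\rfloor=o(n)$ for some $c_4>0$. In both constructions $\tr\Sigma_j\le\E\|\Phi(X)-\Phi(0)\|^2\le2\gamma a^2\to0$, and $\tau_n\to\tau_0$. Theorem \ref{thm:main}(ii) for complete curves applies with $\sigma_1=\sigma_2=0$. It gives $\rho^2(\tilde k_n-k^*)\convP0$.

For Theorem \ref{thm:null}(ii), compare the mixture (C) with the null model in which every curve is zero. By Lemma \ref{lem:KL} the divergence is $O(n^2m^2\rho^{4+1/s})$. If $m\ll n^{1/(4s)}$, this tends to zero when $n\rho^2\to\infty$ slowly enough. The total variation distance then tends to zero as well.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Aue et~al.(2018)]{aue} Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B} 80, 509--529.
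\bibitem[Berkes et~al.(2009)]{berkes} Berkes, I., Gabrys, R., Horv\'ath, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. \emph{J. R. Stat. Soc. B} 71, 927--946.
\bibitem[Bickel and Ritov(1988)]{bickel} Bickel, P.~J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\bibitem[Boniece et~al.(2025)]{boniece} Boniece, B.~C., Horv\'ath, L. and Trapani, L. (2025). On changepoint detection in functional data using empirical energy distance. \emph{J. Econometrics}.
\bibitem[Cai and Hu(2025)]{cai} Cai, L. and Hu, Q. (2025). From sparse to dense functional time series: phase transitions of detecting structural breaks and beyond. arXiv:2412.20858.
\bibitem[Chang and Kuchibhotla(2026)]{chang} Chang, W. and Kuchibhotla, A.~K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
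\bibitem[D\"umbgen(1991)]{dumbgen} D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} 19, 1471--1495.
\bibitem[Ghoshal and Shao(2026)]{ghoshal} Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.
\bibitem[Hore and Ramdas(2026)]{hore} Hore, R. and Ramdas, A. (2026). Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399.
\bibitem[Ingster and Suslina(2003)]{ingster} Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Janson(1997)]{janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Koltchinskii and Li(2023)]{kolt} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
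\bibitem[Madrid Padilla et~al.(2022)]{padilla} Madrid Padilla, C.~M., Wang, D., Zhao, Z. and Yu, Y. (2022). Change-point detection for sparse and dense functional data in general dimensions. arXiv:2205.09252.
\bibitem[Rahimi and Recht(2007)]{rahimi} Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20.
\bibitem[Robins et~al.(2008)]{robins} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
\bibitem[Sang and Li(2025)]{sang} Sang, P. and Li, B. (2025). Kernel-based method for detecting structural break in distribution of functional data. arXiv:2504.11583. Statements and numbering refer to the version of April 2025.
\bibitem[van der Vaart and Wellner(1996)]{vdv} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
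\bibitem[Wang and Shao(2023)]{wangshao} Wang, R. and Shao, X. (2023). Dating the break in high-dimensional data. \emph{Bernoulli} 29.
\bibitem[Wynne and Duncan(2020)]{wynne} Wynne, G. and Duncan, A.~B. (2020). A kernel two-sample test for functional data. arXiv:2008.11095.
\bibitem[Zhang et~al.(2026)]{zhang} Zhang, Y., Zhu, C. and Shao, X. (2026). Change-point detection for object-valued time series. arXiv:2606.00858.
\bibitem[Zhu and Wang(2022)]{zhu} Zhu, C. and Wang, J.-L. (2022). Testing homogeneity: the trouble with sparse functional data. arXiv:2207.00941.
\end{thebibliography}

\end{document}
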